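\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{enumerate}
\usepackage{times}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\img}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\newcommand{\id}{\mathrm{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sb}{\mathcal{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Kinf}{\mathcal{K}_\infty}

\def\PWM{\mathbb{PWM}}
\def\SW{\mathbb{SW}}
\def\II{\textsc{ii}}
\def\I{\textsc{i}}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}

\title{\LARGE \bf
Large-signal stability conditions for passive two-switch converters:\\
a Nyquist-type bound on the switching period}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

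\begin{abstract}
  The transients of a switched converter need not die out if both of its modes admit undamped motions. For the semi-quasi-Z-source inverter, an explicit limit on the PWM period is known to exclude this behavior. We obtain such a limit for linear passive converters of any order and topology that have two complementary switches and operate in continuous conduction. We assume that the on- and off-times are bounded away from zero and that the modes share no undamped invariant subspace; the second condition is necessary. The switched model is then exponentially stable, uniformly over all duty cycle evolutions, if the PWM frequency exceeds $3.2$ times the highest frequency at which either mode can oscillate without loss. If the duty cycle varies slowly enough, the factor drops to the Nyquist value $2$, which is optimal. The same conditions give input-to-state stability for nonlinear resistive loads confined to a $\Kinf$ sector, and extinction of transients if these loads are time-invariant and strictly increasing. For two-mode converters with more switches, we prove a similar bound under an additional algebraic condition and show that no bound holds in general.
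\end{abstract}

\section{Introduction}
\label{sec:intro}

If two copies of a passive converter are driven by the same sources and the same switching signal, the energy of the difference between their states cannot increase \cite{sanders}. Open-loop operation requires more, namely that this energy tend to zero. The question becomes difficult when, in each position of the switches, some lossless part of the circuit is cut off from the load. Energy may then be passed back and forth between these parts and never reach a resistor.

Haimovich, Middleton and De Nicol\'o \cite{source} answered this question for the semi-quasi-Z-source inverter of \cite{cao}. They proved exponential stability, uniformly over duty cycles bounded away from $0$ and $1$, when the period of the pulse-width modulator (PWM) satisfies $T<\pi\sqrt{L_1C_1}$. Later work on the same circuit covers other loads and uncontrolled conduction \cite{denicolo} and integral input-to-state stability \cite{iiss}. The bound in \cite{source} is half the period of the circuit's only undamped oscillation, and so resembles the Nyquist condition. Its proof, however, relies on a special feature: the states that are undamped in both modes form a line. In higher-order circuits they can form a subspace of any dimension, and a time-varying duty cycle can be adapted, pulse by pulse, to the motion in that subspace.

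General results on weak Lyapunov functions \cite{hespanha,baldejouan,bjn,weak} reduce stability to the absence of trajectories of constant energy, and exclude these under observability, intersection or low-dimension hypotheses. Averaging \cite{lehman} needs a stable averaged model, and yields a threshold on $T$ that depends on the stability margin of that model. We know of no earlier bound on $T$ that is independent of the order, the topology and the damping of the circuit.

In this work we prove such a bound for linear passive converters with two complementary switches, in continuous conduction mode (CCM) and with a positive minimum dwell-time. Let $\omega$ be the largest modulus of a purely imaginary eigenvalue of either mode, and suppose that the modes have no common undamped invariant subspace. We show that the switched model is uniformly exponentially stable in each of the following cases:
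\begin{itemize}
\item irregular switching, if the midpoints of successive pulses of each mode are at most $\delta$ apart and $\omega\delta<\frac{2\sqrt2}{3}\pi$;
\item PWM with arbitrary duty cycle, if $\omega T<\frac{4\sqrt2}{9}\pi$;
\item PWM with a sufficiently slowly varying duty cycle, if $\omega T<\pi$.
\end{itemize}
None of the three constants can exceed $\pi$. The third is therefore optimal and the first is within $6\%$ of optimal. We do not determine the best value of the second.

The proof has two steps. First, with only two switches, a trajectory of constant energy must be that of a fixed lossless one-port connected alternately to two others. Second, the port signal is both nearly band-limited and forced to change sign once per switching cycle, and these properties are incompatible under fast switching. Setting Wirtinger's inequality against Bernstein's is a known device in irregular sampling \cite{grochenig}. What is new here is the reduction to one-ports and a Bernstein-type inequality that survives switching, with a constant independent of the circuit.

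Section~\ref{sec:model} introduces the models, and Section~\ref{sec:stab} contains the main results. Section~\ref{sec:nonlin} treats nonlinear loads, Section~\ref{sec:more} converters with more switches, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\textbf{Notation.} $M'$ and $M^*$ are the transpose and the conjugate transpose of $M$, and $j=\sqrt{-1}$. We write $\|\cdot\|$ for the Euclidean norm and the norm it induces, $\|\cdot\|_2$ for the norm of $L^2(\R)$, and $\hat f$ for the unitary Fourier transform. $\Kinf$ and $\mathcal{KL}$ are the usual classes of comparison functions.

\section{Two-switch converters}
\label{sec:model}

\subsection{Switched and averaged models}

Consider a network of linear passive resistors, inductors and capacitors, ideal transformers, independent sources, and two ideal switches. In CCM exactly one switch is closed at any time, which gives Modes I and II. We assume that both modes are well posed: any values of the inductor currents, capacitor voltages and sources determine all branch variables uniquely. Choose the state $x\in\R^n$ so that the stored energy is $\|x\|^2/2$. Then
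\begin{equation}
  \label{eq:sys}
  \dot x(t)=A_{\sigma(t)}x(t)+u(t),\qquad \sigma(t)\in\{\I,\II\},
\end{equation}
where $u$ collects the (mode-dependent) source terms and any perturbations, and
\begin{gather}
  \label{eq:passive}
  Q_i:=-(A_i+A_i')\ge0,\qquad i\in\{\I,\II\},\\
  \label{eq:rank}
  \rank(A_\I-A_\II)\le2.
\end{gather}
Inequality (\ref{eq:passive}) is the power balance. To see (\ref{eq:rank}), turn the sources off, fix $x$, and subtract the branch variables of Mode II from those of Mode I. The difference solves the network equations with zero state and with no constraint on the two switch branches. Such solutions form a space of dimension at most two, because adding the two scalar constraints of Mode I leaves only zero. Finally, $(A_\I-A_\II)x$ is a fixed linear function of this difference.

Only (\ref{eq:passive}) and (\ref{eq:rank}) will be used. The averaged model at constant duty cycle $D$ has the matrix $A(D):=DA_\I+(1-D)A_\II$.

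\subsection{Undamped motions}

Let $\Sb_i:=\bigcap_{k\ge0}\ker(Q_iA_i^k)$ be the largest $A_i$-invariant subspace of $\ker Q_i$. It consists of the states from which Mode $i$ dissipates no energy. The restriction of $A_i$ to $\Sb_i$ is skew-symmetric, and its eigenvalues are the purely imaginary eigenvalues of $A_i$. Define
\begin{equation}
  \label{eq:omega}
  \omega:=\max_{i}\big\|A_i|_{\Sb_i}\big\|,\qquad \W:=\Sb_\I\cap\Sb_\II,
\end{equation}
where a map on the zero space has norm $0$. During a lossless motion every resistor has zero voltage and zero current. Hence $\Sb_i$ and $\omega$ do not depend on the (positive) resistance values.

\begin{defn}
  The modes are \emph{jointly damped} if no nonzero subspace of $\W$ is invariant under both $A_\I$ and $A_\II$.
\end{defn}

This is the observability condition of \cite{sunge} for the outputs $Q_ix$, and can be checked by linear algebra. It holds if $A(D)$ is Hurwitz for even one $D$, because $A(D)$ is skew-symmetric on any common invariant subspace of $\W$.

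\subsection{Switching signals}

We consider right-continuous signals $\sigma:\R\to\{\I,\II\}$ that change value at the instants $\dots<t_{-1}<t_0<t_1<\cdots$. The interval $[t_k,t_{k+1})$ is called a pulse. It has length $\tau_k$ and midpoint $c_k$. The indicator function of $\{t:\sigma(t)=i\}$ is $\chi_i$.

\begin{defn}
  For $0<2\epsilon\le\delta$, the class $\SW(\delta,\epsilon)$ consists of the signals with $\tau_k\ge\epsilon$ and $c_{k+2}-c_k\le\delta$ for all $k$.

  For $0<2\epsilon\le T$ and $0\le\Delta\le1$, the class $\PWM(T,\epsilon,\Delta)$ consists of all time shifts of the signals that equal $\I$ exactly on the intervals $[kT,(k+d_k)T)$, where $\epsilon\le d_kT\le T-\epsilon$ and $|d_{k+1}-d_k|\le\Delta$.
\end{defn}

The choice $\Delta=1$ leaves the variation of the duty cycle free and gives, up to time shifts, the class used in \cite{source}. Computing the midpoints shows that
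\begin{equation}
  \label{eq:incl}
  \PWM(T,\epsilon,\Delta)\subset\SW\big((1+\Delta/2)T,\epsilon\big).
\end{equation}
Signals in $\SW(\delta,\epsilon)$ need not have a clock. They satisfy
\begin{equation}
  \label{eq:tau}
  \tau_k<\delta,\qquad \tau_{k-1}+\tau_k+\tau_{k+1}<2\delta.
\end{equation}

We call (\ref{eq:sys}) \emph{uniformly exponentially stable} (UES) over a class $\Sigma$ if there are $M,\lambda>0$ such that, for $u=0$ and all $\sigma\in\Sigma$, every solution satisfies $\|x(t)\|\le Me^{-\lambda(t-s)}\|x(s)\|$ for $t\ge s$. For general $u$, variation of constants then gives
\begin{equation}
  \label{eq:isslin}
  \|x(t)\|\le Me^{-\lambda t}\|x(0)\|+\frac M\lambda\sup_{0\le s\le t}\|u(s)\|,
\end{equation}
and any two solutions with the same $\sigma$ and $u$ approach each other exponentially. The bound (\ref{eq:isslin}) also applies when $\sigma\in\Sigma$ is produced by feedback.

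\section{Switched model stability}
\label{sec:stab}

Let $\Nb_i$ be the orthogonal complement of $\W$ in $\Sb_i$. In orthonormal coordinates on $\W\oplus\Nb_i$,
\begin{equation}
  \label{eq:blocks}
  A_i|_{\Sb_i}=\begin{bmatrix}J_i&-B_i'\\ B_i&K_i\end{bmatrix},
\end{equation}
where $J_i$ and $K_i$ are skew-symmetric and every block has norm at most $\omega$. The number of switches enters our proofs only through the following lemma.

\begin{lem}
  \label{lem:ports}
  Suppose that (\ref{eq:passive}) and (\ref{eq:rank}) hold and that the modes are jointly damped. Then $J_\I=J_\II$, and there are $b\in\W$ and $a_i\in\Nb_i$ such that $B_\I=a_\I b'$ and $B_\II=a_\II b'$.
\end{lem}

Thus $(J_i,b)$ is a lossless one-port that is the same in both modes, and in Mode $i$ it is terminated by the lossless one-port $(K_i,a_i)$. We can now state the main result.

\begin{theorem}
  \label{thm:main}
  Suppose that (\ref{eq:passive}) and (\ref{eq:rank}) hold, that $0<2\epsilon\le\delta$, and that
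  \begin{equation}
    \label{eq:main}
    \omega\delta<\frac{2\sqrt2}{3}\,\pi\approx0.943\,\pi.
  \end{equation}
  The following are equivalent:
  \begin{enumerate}[a)]
  \item the modes are jointly damped;\label{it:jd}
  \item for some switching signal, all solutions of (\ref{eq:sys}) with $u=0$ tend to zero;\label{it:some}
  \item system (\ref{eq:sys}) is UES over $\SW(\delta,\epsilon)$.\label{it:ues}
  \end{enumerate}
\end{theorem}

\begin{cor}
  \label{cor:pwm}
  Suppose that (\ref{eq:passive}) and (\ref{eq:rank}) hold and that the modes are jointly damped, as happens if $A(D)$ is Hurwitz for some $D$. If $0<2\epsilon\le T$ and $\omega T<\frac{4\sqrt2}{9}\pi$, then (\ref{eq:sys}) is UES over $\PWM(T,\epsilon,1)$. In particular, $1/T\ge3.2\,\omega/(2\pi)$ suffices.
\end{cor}
\begin{proof}
  Use (\ref{eq:incl}) and Theorem~\ref{thm:main} with $\delta=3T/2$.
\end{proof}

In inverter operation the duty cycle changes little from one period to the next. For that regime we obtain the exact constant.

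\begin{theorem}
  \label{thm:nyq}
  Suppose that (\ref{eq:passive}) and (\ref{eq:rank}) hold and that the modes are jointly damped. If $0<2\epsilon\le T$ and $\omega T<\pi$, then there is $\Delta>0$, depending on $A_\I$, $A_\II$, $T$ and $\epsilon$, such that (\ref{eq:sys}) is UES over $\PWM(T,\epsilon,\Delta)$.
\end{theorem}

The limits on $\delta$ and $T$ involve neither $n$, nor $\epsilon$, nor any resistance. The constants $M$ and $\lambda$ do depend on these data, and we do not estimate them.

The semi-quasi-Z-source inverter shows that no constant larger than $\pi$ is possible. Its modes are jointly damped, with $\omega=1/\sqrt{L_1C_1}$. If $\omega T>\pi$, some constant duty cycle makes Mode II last exactly $\pi/\omega$, and the transition matrix over one period then has spectral radius one \cite[Lemma~1]{source}.

For that particular circuit, \cite{source} allows $\omega T<\pi$ with $\Delta=1$, which is more than Corollary~\ref{cor:pwm} gives. The argument there follows the line $\W$ through one pulse. Our results place no restriction on $\dim\W$.

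As an example, take a \'Cuk converter with resistive load, fed through a lossless LC ladder filter with $N$ sections. In Mode I the ladder, which ends in the converter's input inductor, is short-circuited, while the transfer capacitor belongs to the damped output stage. In Mode II that capacitor terminates the ladder. Hence $\W=\Sb_\I$ has dimension $2N+1$ and $\Sb_\II$ has dimension $2N+2$. The matrix $A_\II|_{\Sb_\II}$ is tridiagonal, with nonzero off-diagonal entries of the form $\pm1/\sqrt{LC}$, and $A_\I|_{\Sb_\I}$ is its leading principal block. It follows that the modes are jointly damped and that $\omega\le2/\sqrt{L_{\min}C_{\min}}$, where the minima are taken over the terminated ladder. By Corollary~\ref{cor:pwm}, the converter is UES over $\PWM(T,\epsilon,1)$ whenever $T\le0.98\sqrt{L_{\min}C_{\min}}$, for every $N$ and every load resistance.

\section{Nonlinear loads}
\label{sec:nonlin}

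Now let the circuit contain $m$ nonlinear resistors, each in parallel with a capacitor or in series with an inductor. The model becomes
\begin{equation}
  \label{eq:nl}
  \dot x=F_{\sigma}x-C'\varphi(t,Cx)+u,\qquad F_i+F_i'\le0,
\end{equation}
where $\varphi(t,v)=[\varphi_1(t,v_1)\ \cdots\ \varphi_m(t,v_m)]'$ is measurable in $t$ and continuous in $v$. We assume that there are $\alpha_1,\alpha_2\in\Kinf$ such that, for all $l$, $t$ and $s$,
\begin{equation}
  \label{eq:sector}
  \alpha_1(|s|)\le\varphi_l(t,s)\sgn s\le\alpha_2(|s|).
\end{equation}
No linear growth bound is imposed. Replacing the loads by unit resistors gives the linear model (\ref{eq:sys}) with $A_i=F_i-C'C$.

\begin{theorem}
  \label{thm:iss}
  Suppose that (\ref{eq:sector}) holds and that (\ref{eq:sys}) with $A_i=F_i-C'C$ is UES over a class $\Sigma$, for instance by one of the results of Section~\ref{sec:stab}. Then there are $\beta\in\mathcal{KL}$ and $\gamma\in\Kinf$ such that, for all $\sigma\in\Sigma$ and $t\ge0$, the solutions of (\ref{eq:nl}) satisfy
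  \begin{equation*}
    \|x(t)\|\le\beta(\|x(0)\|,t)+\gamma\Big(\sup_{0\le s\le t}\|u(s)\|\Big).
  \end{equation*}
\end{theorem}

This is a switched counterpart of the input-to-state stability (ISS) result of \cite{arcak} for time-invariant Lur'e systems. Unlike integral ISS, it gives boundedness under a constant source.

\begin{cor}
  \label{cor:conv}
  In Theorem~\ref{thm:iss}, let each $\varphi_l$ be independent of $t$ and strictly increasing. Fix $\sigma\in\Sigma$ and a bounded $u$. Then the difference between any two solutions of (\ref{eq:nl}) tends to zero. If $\sigma$ and $u$ have a common period $T_o$, there is exactly one $T_o$-periodic solution, and it attracts all others.
\end{cor}
\begin{proof}
  Let $x$ and $\tilde x$ be solutions. By Theorem~\ref{thm:iss}, $v=Cx$ satisfies $\|v(t)\|\le\bar v$ for some $\bar v$ and all $t\ge0$. The difference $\tilde x-x$ solves (\ref{eq:nl}) with zero input and loads $\varphi_l(v_l(t)+s)-\varphi_l(v_l(t))$. These satisfy (\ref{eq:sector}), with new bounds given by the minimum and the maximum of $|\varphi_l(z\pm s)-\varphi_l(z)|$ over $l$, both signs and $|z|\le\bar v$. Theorem~\ref{thm:iss} gives $\tilde x-x\to0$. In the periodic case, the map $x(0)\mapsto x(T_o)$ is nonexpansive, $x(kT_o)$ is bounded, and $x((k+1)T_o)-x(kT_o)\to0$. Any accumulation point of $x(kT_o)$ is therefore a fixed point. Uniqueness and attractivity follow from the first part.
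\end{proof}

\section{Converters with more switches}
\label{sec:more}

If more than two switches commute simultaneously, (\ref{eq:passive}) still holds but (\ref{eq:rank}) may fail. The next result shows that a bound of the same kind survives when the first conclusion of Lemma~\ref{lem:ports} holds, and that the number $2$ in (\ref{eq:rank}) cannot be increased.

\begin{theorem}
  \label{thm:more}
  \mbox{}
  \begin{enumerate}[a)]
  \item Suppose that (\ref{eq:passive}) holds, that the modes are jointly damped, and that $J_\I=J_\II$ in (\ref{eq:blocks}). If $0<2\epsilon\le\delta$ and $\omega\delta\le1/2$, then (\ref{eq:sys}) is UES over $\SW(\delta,\epsilon)$.\label{it:iso}
  \item The matrices\label{it:cex}
    \begin{equation*}
      A_\I=\left[\begin{smallmatrix}0&-1&0\\1&0&0\\0&0&-1\end{smallmatrix}\right],\qquad
      A_\II=\left[\begin{smallmatrix}0&1&0\\-1&0&-1\\0&1&0\end{smallmatrix}\right]
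    \end{equation*}
    satisfy (\ref{eq:passive}), are jointly damped, and differ by a matrix of rank three. For every $T\in(0,\pi)$ there is a constant duty cycle $D\in(0.5,0.6)$ such that $A(D)$ is Hurwitz, yet (\ref{eq:sys}) with $u=0$ has a nonzero periodic solution under PWM of period $T$.
  \end{enumerate}
\end{theorem}

In item~\ref{it:cex}), a capacitor drives an inductor through a polarity-reversing bridge. A second capacitor is in series with the inductor in Mode II and discharges into a resistor in Mode I. At the critical duty cycle, the current ripple returns the voltage of the second capacitor to zero exactly when the resistor is connected.

\section{Conclusions}
\label{sec:concl}

For a passive two-switch converter in CCM with jointly damped modes and a positive dwell-time, a sufficient switching frequency for large-signal stability can be read off from the highest undamped frequency of its modes. A factor of $2$ is sufficient and optimal for slowly varying duty cycles, and a factor of $3.2$ is sufficient for arbitrary ones. The same conditions give ISS for nonlinear loads satisfying (\ref{eq:sector}).

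It remains open whether the factor $2$ suffices for arbitrary duty cycles. Discontinuous conduction, which introduces further modes, is not covered by our results.

\appendix

\section*{Proof of Lemma~\ref{lem:ports}}

Let $E=A_\I-A_\II$. The matrix $E+E'=Q_\II-Q_\I$ vanishes on $\W$, so $E\W=E'\W$. Suppose that this space has dimension two. By (\ref{eq:rank}), $\img E=E\W=\img E'$. Hence $\ker E=\ker E'$ and $\R^n=\W+\ker E$. Since $E+E'$ vanishes on both summands, $Q_\I=Q_\II$.

The space $\mathcal V=\Sb_\I+\Sb_\II$ then lies in $\ker Q_\I=\ker Q_\II$ and contains $E\W=\img E$. Therefore $A_\I\Sb_\II\subset A_\II\Sb_\II+\img E\subset\mathcal V$, and likewise $A_\II\Sb_\I\subset\mathcal V$. So $\mathcal V$ is invariant under both modes, and the maximality of $\Sb_\I$ and $\Sb_\II$ gives $\mathcal V=\W\ne\{0\}$. This contradicts joint damping.

Thus $\dim E\W\le1$. The compression $J_\I-J_\II$ of $E$ to $\W$ is skew-symmetric of rank at most one, hence zero. Choose $b\in\W$ such that $\W\cap\ker E=\{w\in\W:b'w=0\}$. For $w$ in this space, $B_\I w=B_\II w$ belongs to $\Nb_\I\cap\Nb_\II=\{0\}$. Hence $B_i=a_ib'$ for some $a_i\in\Nb_i$.\hfill\QED

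\section*{Undamped trajectories}

A nonzero solution of $\dot x=A_\sigma x$ on $\R$ is called \emph{undamped} if its norm is constant. The next lemma is the usual limiting argument for weak Lyapunov functions (cf.\ \cite{bjn,weak}).

\begin{lem}
  \label{lem:limit}
  Assume (\ref{eq:passive}). Let $\Sigma_1,\Sigma_2,\ldots$ be shift-invariant subsets of $\SW(\delta,\epsilon)$, over none of which (\ref{eq:sys}) is UES. Then some $\sigma\in\SW(\delta,\epsilon)$ has an undamped trajectory, and its switching instants are limits of those of signals $\sigma_l\in\Sigma_l$ along a subsequence.
\end{lem}
\begin{proof}
  The transition matrix satisfies $\|\Phi_\sigma(t,s)\|\le1$ for $t\ge s$. If $\sup_{\sigma\in\Sigma_l}\|\Phi_\sigma(l,-l)\|<1$, shift invariance would give UES over $\Sigma_l$. So there are $\sigma_l\in\Sigma_l$ and solutions $x_l$ with $1-1/l\le\|x_l(t)\|\le1$ on $[-l,l]$. Number the switching instants of each $\sigma_l$ so that $t_0\le0<t_1$. Along a diagonal subsequence, $\sigma_l(0)$ is constant, and $x_l(0)$ and every $t_k$ converge. The limit signal is in $\SW(\delta,\epsilon)$, and $x_l$ converges pointwise to a solution for this signal with norm identically one.
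\end{proof}

Assume now that (\ref{eq:passive}) holds, that the modes are jointly damped, and that $J_\I=J_\II=:J$. Let $x$ be undamped. On a pulse of Mode $i$ we have $Q_ix=0$, and repeated differentiation gives $x\in\Sb_i$. By continuity, $x(t_k)\in\W$ for all $k$. Let $w$ be the orthogonal projection of $x$ on $\W$, and let $\xi_i=\chi_i\,(x-w)\in\Nb_i$. These functions are bounded, continuous and piecewise smooth, and (\ref{eq:blocks}) gives
\begin{equation}
  \label{eq:ports}
  \begin{aligned}
    \dot w&=Jw-B_\I'\xi_\I-B_\II'\xi_\II,\\
    \dot\xi_i&=K_i\xi_i+\chi_iB_iw,\qquad \xi_i(t_k)=0\ \text{ for all }k.
  \end{aligned}
\end{equation}
Moreover,
\begin{equation}
  \label{eq:nonzero}
  B_\I w\not\equiv0\quad\text{or}\quad B_\II w\not\equiv0.
\end{equation}
Otherwise $\xi_i\equiv0$, $x=w$ and $A_\I w=A_\II w=\dot w$, so the values of $w$ would span a nonzero common invariant subspace of $\W$.

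If (\ref{eq:rank}) also holds, then $B_i=a_ib'$ and we put $y:=b'w$. By (\ref{eq:nonzero}), $y\not\equiv0$ and, after relabeling the modes if necessary, $a_\II\ne0$. For real $|\nu|>\omega$ define the loop gains
\begin{equation}
  \label{eq:theta}
  \theta_i(\nu):=-b'(j\nu\id-J)^{-1}b\;\,a_i'(j\nu\id-K_i)^{-1}a_i,
\end{equation}
with $\theta_i=0$ if $\Nb_i=\{0\}$.

\begin{lem}
  \label{lem:theta}
  For $|\nu|>\omega$, $\theta_i(\nu)$ is real, $0\le\theta_i(\nu)<1$, and $\nu^2\theta_i(\nu)$ is a nonincreasing function of $|\nu|$.
\end{lem}
\begin{proof}
  We have $(j\nu\id-J)^{-1}=-(j\nu\id+J)(\nu^2\id-J'J)^{-1}$, and $J(\nu^2\id-J'J)^{-1}$ is skew-symmetric. The same holds for $K_i$. Hence
  \begin{equation*}
    \nu^2\theta_i(\nu)=b'\Big(\id-\frac{J'J}{\nu^2}\Big)^{-1}b\;\,
    a_i'\Big(\id-\frac{K_i'K_i}{\nu^2}\Big)^{-1}a_i,
  \end{equation*}
  which is nonnegative and nonincreasing in $|\nu|$. Taking a Schur complement in (\ref{eq:blocks}) gives
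  \begin{multline*}
    \det(j\nu\id-A_i|_{\Sb_i})\\
    =\det(j\nu\id-J)\det(j\nu\id-K_i)\,(1-\theta_i(\nu)).
  \end{multline*}
  The left side is nonzero for $|\nu|>\omega$. Since $\theta_i$ is continuous and tends to zero at infinity, $\theta_i<1$ there.
\end{proof}

We also use Wirtinger's inequality \cite[Theorem~257]{hlp}: if a Lipschitz function $f$ vanishes at both ends of an interval of length at most $\ell$, then on that interval
\begin{equation}
  \label{eq:wirt}
  \int\dot f^{\,2}\ge\frac{\pi^2}{\ell^2}\int f^2.
\end{equation}

\section*{Proof of Theorem~\ref{thm:main}}

Clearly \ref{it:ues}) implies \ref{it:some}). Solutions that start in a common invariant subspace of $\W$ have constant norm for every $\sigma$, so \ref{it:some}) implies \ref{it:jd}).

Suppose that \ref{it:jd}) holds and \ref{it:ues}) fails. By Lemma~\ref{lem:limit}, some $\sigma\in\SW(\delta,\epsilon)$ has an undamped trajectory, and by Lemma~\ref{lem:ports} the notation above applies to it. In view of (\ref{eq:main}), we can choose the unit of time so that
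\begin{equation}
  \label{eq:scale}
  \omega<1,\qquad \pi^2/\delta^2>9/8.
\end{equation}

\emph{Step 1: truncation.} Number the pulses so that those of Mode II have even index. Let $\psi_N$ be the continuous function that equals $\max\{1-|k|/N,0\}$ on $[t_{2k},t_{2k+1}]$ and is affine on each pulse of Mode I. It has compact support, it increases to $1$ pointwise as $N\to\infty$, and $\|\dot\psi_N\|_2^2\le2/(N\epsilon)$. Since $y\not\equiv0$, for large $N$ we may define
\begin{equation*}
  \phi:=\psi_N/\|\psi_Ny\|_2,\qquad f:=\phi y.
\end{equation*}
Then $\|f\|_2=1$, and $\|\dot\phi\|_2\to0$ as $N\to\infty$. We shall prove
\begin{equation}
  \label{eq:two}
  \|\dot f\|_2^2\ge\frac{\pi^2}{\delta^2}\qquad\text{and}\qquad
  \limsup_{N\to\infty}\|\dot f\|_2^2\le\frac98,
\end{equation}
which contradicts (\ref{eq:scale}).

\emph{Step 2: the lower bound.} Consider the pulse with midpoint $c=c_{2k}$ and half-length $h=\tau_{2k}/2$. By (\ref{eq:tau}) and (\ref{eq:scale}), $h<\pi/2$. As $\xi_\II$ vanishes at both ends of the pulse and $\phi$ is constant on it, (\ref{eq:ports}) gives
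\begin{equation*}
  \int_{-h}^{h}a_\II'e^{-K_\II s}a_\II\;f(c+s)\,ds=0.
\end{equation*}
The weight equals $a_\II'\cos\big(s\sqrt{K_\II'K_\II}\,\big)a_\II$. It is even, and it is positive on $[-h,h]$ because $\|K_\II\|<1$ and $a_\II\ne0$. Hence there is $s_k\in[0,h]$ with $f(c+s_k)+f(c-s_k)=0$.

Define $f_k(c+s)=\frac12[f(c+s)+f(c-s)]$ for $|s|\le s_k$, and $f_k=0$ elsewhere. Put $g=f-\sum_kf_k$. All these functions are Lipschitz, and only finitely many $f_k$ are nonzero. On $[c-s_k,c+s_k]$, $f_k$ is even and $g$ is odd about $c$. Consequently $g(c_{2k})=0$ for all $k$, and the form $q(f):=\|\dot f\|_2^2-(\pi/\delta)^2\|f\|_2^2$ satisfies
\begin{equation*}
  q(f)=q(g)+\sum_kq(f_k).
\end{equation*}
Since $c_{2k+2}-c_{2k}\le\delta$ and $2s_k<\delta$, every term on the right is nonnegative by (\ref{eq:wirt}). This is the first inequality in (\ref{eq:two}).

\emph{Step 3: a pointwise inequality.} Let $\nu\in\R$ and $p_\I,p_\II\in\mathbb C$. If $|\nu|\ge1$, assume that
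\begin{equation}
  \label{eq:rel}
  (1-\theta_\I(\nu))p_\I+(1-\theta_\II(\nu))p_\II=0.
\end{equation}
We claim that
\begin{equation}
  \label{eq:point}
  \Big(\nu^2-\frac98\Big)|p_\I+p_\II|^2+\frac12\re(p_\I\bar p_\II)\le0.
\end{equation}
For $|\nu|<1$, this follows from $\re(p_\I\bar p_\II)\le\frac14|p_\I+p_\II|^2$.

For $|\nu|\ge1$, Lemma~\ref{lem:theta} gives $0\le\nu^2\theta_i(\nu)\le\theta_i(1)<1$. The claim is symmetric in the two modes, so suppose that $\theta_\I\ge\theta_\II$ at this $\nu$. Then
\begin{gather*}
  0\le\nu^2(\theta_\I-\theta_\II)\le1-\theta_\II,\\
  0\le(\nu^2-1)(\theta_\I-\theta_\II)\le1-\theta_\I.
\end{gather*}
By (\ref{eq:rel}), $p_\I=(1-\theta_\II)z$ and $p_\II=-(1-\theta_\I)z$ for some $z\in\mathbb C$, so that $p_\I+p_\II=(\theta_\I-\theta_\II)z$. Multiplying the two inequalities gives
\begin{equation*}
  \nu^2(\nu^2-1)|p_\I+p_\II|^2\le-\re(p_\I\bar p_\II).
\end{equation*}
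This implies (\ref{eq:point}), because
\begin{equation*}
  \nu^2-\tfrac98-\tfrac12\nu^2(\nu^2-1)=-\tfrac12\big(\nu^2-\tfrac32\big)^2\le0.
\end{equation*}

\emph{Step 4: the upper bound.} Let $p_i$ be the Fourier transform of $\chi_if$. Then $\hat f=p_\I+p_\II$ and $\|p_i\|_2\le1$. Since $\chi_\I\chi_\II=0$, we also have $\int p_\I\bar p_\II\,d\nu=0$. By (\ref{eq:ports}),
\begin{align*}
  \tfrac{d}{dt}(\phi w)&=J\phi w-b\textstyle\sum_ia_i'\phi\xi_i+\dot\phi w,\\
  \tfrac{d}{dt}(\phi\xi_i)&=K_i\phi\xi_i+a_i\chi_if+\dot\phi\xi_i.
\end{align*}
The terms containing $\dot\phi$ tend to zero in $L^2$, and the resolvents in (\ref{eq:theta}) have norm at most $1/(|\nu|-\omega)$. Taking Fourier transforms and eliminating $\phi\xi_i$, we obtain
\begin{equation*}
  p_\I+p_\II=\theta_\I p_\I+\theta_\II p_\II+e\qquad\text{for }|\nu|\ge1,
\end{equation*}
where $\int_{|\nu|\ge1}\nu^2|e|^2d\nu\to0$ as $N\to\infty$.

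Set $r=e/(1-\theta_\I)$ for $|\nu|\ge1$ and $r=0$ otherwise. Since $\theta_\I(\nu)\le\theta_\I(1)<1$ for $|\nu|\ge1$, both $\|r\|_2$ and $\|\nu r\|_2$ tend to zero. The pair $(p_\I-r,\,p_\II)$ satisfies (\ref{eq:rel}). Integrating (\ref{eq:point}) for this pair yields
\begin{equation*}
  \|\nu(\hat f-r)\|_2^2\le\frac98\|\hat f-r\|_2^2+\frac12\|r\|_2.
\end{equation*}
As $\|\nu\hat f\|_2=\|\dot f\|_2$, the second inequality in (\ref{eq:two}) follows.\hfill\QED

\section*{Proof of Theorem~\ref{thm:nyq}}

Suppose that no such $\Delta$ exists, and apply Lemma~\ref{lem:limit} with $\Sigma_l=\PWM(T,\epsilon,1/l)\subset\SW(3T/2,\epsilon)$. Signals in $\Sigma_l$ satisfy $|t_{k+2}-t_k-T|\le T/l$, so the limit signal is $T$-periodic. It has an undamped trajectory, so its transition matrix over one period has spectral radius one. Hence there is a nonzero complex solution with
\begin{equation*}
  x(t+T)=e^{j\nu_0T}x(t),\qquad\nu_0\in[-\pi/T,\pi/T].
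\end{equation*}
The squared norms of its real and imaginary parts are nonincreasing and have a periodic sum, so both are constant. Thus (\ref{eq:ports}) holds for $x$, with $y=b'w\not\equiv0$, and we may assume that $a_\II\ne0$.

Expand all signals in the functions $e^{j\nu_lt}$, where $\nu_l=\nu_0+2\pi l/T$ and $l\in\mathbb Z$. Let $p_{i,l}$ be the coefficients of $\chi_iy$. For $l\ne0$, $\nu_l$ has the sign of $l$ and $|\nu_l|\ge\pi/T>\omega$. Then (\ref{eq:ports}) and Lemma~\ref{lem:theta} give
\begin{equation}
  \label{eq:harm}
  p_{\I,l}=-G_l\,p_{\II,l},\qquad G_l:=\frac{1-\theta_\II(\nu_l)}{1-\theta_\I(\nu_l)}>0.
\end{equation}

Since $K_\II$ is skew-symmetric and $a_\II\ne0$, there are a vector $v$ and a real $\kappa$ with $|\kappa|\le\omega$ such that $v^*K_\II=j\kappa v^*$ and $v^*a_\II=1$. The function $\zeta=v^*\xi_\II$ is continuous, vanishes during Mode I, and satisfies $\dot\zeta=j\kappa\zeta+\chi_\II y$. Therefore $\dot\zeta-j\nu_0\zeta$ is orthogonal to $\chi_\I y$ over one period. Its coefficient of index $0$ is zero, and its other coefficients are $p_{\II,l}(\nu_l-\nu_0)/(\nu_l-\kappa)$. By Parseval's identity and (\ref{eq:harm}),
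\begin{equation*}
  \sum_{l\ne0}\frac{\nu_l-\nu_0}{\nu_l-\kappa}\,G_l\,|p_{\II,l}|^2=0.
\end{equation*}
Both $\nu_l-\nu_0$ and $\nu_l-\kappa$ have the sign of $l$. Hence $p_{\II,l}=p_{\I,l}=0$ for all $l\ne0$. Each $\chi_iy$ is then a multiple of $e^{j\nu_0t}$ that vanishes on an interval. So $y\equiv0$, a contradiction.\hfill\QED

\section*{Proof of Theorem~\ref{thm:iss}}

Let $v=Cx$. Along the solutions of (\ref{eq:nl}),
\begin{equation*}
  \tfrac12\tfrac{d}{dt}\|x\|^2\le-v'\varphi+\|x\|\|u\|,\qquad v'\varphi\ge0.
\end{equation*}
Hence, for $s\ge t$,
\begin{equation}
  \label{eq:grow}
  \|x(s)\|\le\|x(t)\|+\int_t^s\|u\|,
\end{equation}
and solutions exist for all positive times. Choose $L>0$ such that the linear model satisfies $\|\Phi_\sigma(t+L,t)\|\le1/2$ for all $t$ and all $\sigma\in\Sigma$. Put $r=\|x(t)\|$ and $r_+=\|x(t+L)\|$, and let $U$ and $H$ be the integrals of $\|u\|$ and of $v'\varphi$ over $[t,t+L]$. Integrating the energy inequality and using (\ref{eq:grow}) gives
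\begin{equation}
  \label{eq:energy}
  r_+^2\le(r+U)^2-2H.
\end{equation}
Fix $c>\|C\|$. Writing (\ref{eq:nl}) as $\dot x=A_\sigma x+C'(v-\varphi)+u$ gives
\begin{equation}
  \label{eq:voc}
  r_+\le\frac r2+c\int_t^{t+L}\|v-\varphi\|+U.
\end{equation}

Let $\rho>0$. If $|v_l|\le\rho$, then $|v_l|+|\varphi_l|\le\rho+\alpha_2(\rho)$. Otherwise $|v_l|+|\varphi_l|\le v_l\varphi_l\,[1/\rho+1/\alpha_1(\rho)]$. Therefore
\begin{equation*}
  \|v-\varphi\|\le g(\rho)+v'\varphi/h(\rho),
\end{equation*}
where $g(\rho)=m[\rho+\alpha_2(\rho)]$ and $h(\rho)=[1/\rho+1/\alpha_1(\rho)]^{-1}$ are of class $\Kinf$. For $r>0$, take $\rho=g^{-1}(r/(8cL))$ and set $\eta(r)=h(\rho)/(16c)$, so that $\eta\in\Kinf$. Then (\ref{eq:voc}) becomes
\begin{equation*}
  r_+\le\frac{5r}8+\frac{H}{16\eta(r)}+U.
\end{equation*}
If $H\le2r\eta(r)$, this gives $r_+\le3r/4+U$. If $H>2r\eta(r)$ and $U\le r$, then (\ref{eq:energy}) gives $r_+\le r+U-H/(r+U)\le r+U-\eta(r)$. If $U\ge r$, which includes the case $r=0$, then (\ref{eq:grow}) gives $r_+\le2U$. In every case,
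\begin{equation*}
  r_+\le r-\min\{r/4,\eta(r)\}+2U.
\end{equation*}
This is an ISS-Lyapunov inequality for the sequence $\|x(kL)\|$, with a $\Kinf$ decrease rate that does not depend on $\sigma$. The standard comparison argument \cite[Lemma~3.5]{jiangwang}, which uses only this scalar inequality, gives the ISS estimate at the instants $kL$. Inequality (\ref{eq:grow}) extends it to all $t\ge0$.\hfill\QED

\section*{Proof of Theorem~\ref{thm:more}}

\ref{it:iso}) Choose the unit of time so that $\delta=1/2$ and $\omega\le1$. If UES fails, Lemma~\ref{lem:limit} provides an undamped trajectory, which satisfies (\ref{eq:ports}) and (\ref{eq:nonzero}). Take $\psi_N$ as in the proof of Theorem~\ref{thm:main}, and let $\phi$ be the positive multiple of $\psi_N$ for which the functions $f_i:=\phi B_iw$ satisfy $\|f_\I\|_2^2+\|f_\II\|_2^2=1$. Again $\|\dot\phi\|_2\to0$.

The function $e^{-K_it}\xi_i$ vanishes at every $t_k$ and has derivative $\chi_ie^{-K_it}B_iw$. By Rolle's theorem, each component of $e^{-K_it}f_i$ has a zero in every pulse of Mode $i$. By (\ref{eq:tau}), successive such zeros are less than $1$ apart, and each pulse is shorter than $1/2$. Apply (\ref{eq:wirt}) to the components of $e^{-K_it}f_i$ and of $e^{-K_it}\phi\xi_i$. Since $e^{-K_it}$ is orthogonal,
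\begin{gather}
  \label{eq:mw}
  \pi\|f_i\|_2\le\|\dot f_i-K_if_i\|_2,\\
  2\pi\|\phi\xi_i\|_2\le\|f_i\|_2+o(1).\notag
\end{gather}
Let $g=\frac{d}{dt}(\phi w)-J\phi w=\dot\phi w-\sum_iB_i'\phi\xi_i$. As $\xi_\I$ and $\xi_\II$ are never both nonzero, $\|g\|_2^2\le1/(4\pi^2)+o(1)$.

For $|\nu|\le2$ we have $\|(j\nu\id-K_i)\hat f_i\|\le3\|\hat f_i\|$. For $|\nu|>2$ we have $\hat f_i=B_i(j\nu\id-J)^{-1}\hat g$, so that
\begin{equation*}
  \|(j\nu\id-K_i)\hat f_i\|\le\frac{|\nu|+1}{|\nu|-1}\|\hat g\|\le3\|\hat g\|.
\end{equation*}
Hence $\|\dot f_i-K_if_i\|_2^2\le9\|f_i\|_2^2+9\|g\|_2^2$. Summing over $i$, using (\ref{eq:mw}) and letting $N\to\infty$ gives $\pi^2\le9+9/(2\pi^2)<9.5$, which is false.

\ref{it:cex}) Condition (\ref{eq:passive}) is immediate, and $\det(A_\I-A_\II)=-4$. Let $D\in(1/2,1)$. A solution of $\dot x=A(D)x$ with constant norm has $x_3\equiv0$. The third row then gives $(1-D)x_2\equiv0$, and the second gives $(2D-1)x_1\equiv0$. So $A(D)$ is Hurwitz, and the modes are jointly damped.

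For $\alpha\in(0,\pi/2)$, put $\beta=\arctan(\sqrt2\tan\alpha)/\sqrt2$. Since $\arctan$ is increasing and strictly concave on $[0,\infty)$, we have $\alpha/\sqrt2<\beta<\alpha$. Let $x^\pm=[\cos\alpha,\ \pm\sin\alpha,\ 0]'$. Mode I takes $x^-$ to $x^+$ in time $2\alpha$. With $z(s)=\cos(\sqrt2s)/\cos(\sqrt2\beta)$, the function
\begin{equation*}
  x(s)=\frac{\cos\alpha}2\,\big[z(s)+1,\ \ \dot z(s),\ \ z(s)-1\big]'
\end{equation*}
solves $\dot x=A_\II x$ and satisfies $x(-\beta)=x^+$ and $x(\beta)=x^-$. We thus have a periodic solution for
\begin{equation*}
  T=2(\alpha+\beta),\qquad D=\frac{\alpha}{\alpha+\beta}\in(0.5,\,0.6).
\end{equation*}
As $\alpha$ ranges over $(0,\pi/2)$, $T$ takes every value in $(0,\pi)$.\hfill\QED

\end{document}
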